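# An interior-point algorithm with a residual-minimizing multiplier and its sharp $n^{1/3}$ iteration bound for linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Das scaling matrix depends on the Lagrange multiplier through the signs of the gradient of the Lagrangian. We ask what happens when the multiplier is chosen to minimize the residual of the scaled optimality equation itself. This choice determines a feasible direction, which we follow with long steps. We assume $n$ variables, linear equality constraints, finite bounds and exactly solved subproblems. From any strictly feasible point, the objective gap of a differentiable convex function is then halved every $O(n^{1/3})$ iterations. For continuous monotone equilibrium problems, the residual is halved at the same rate. A family of linear programs shows that no step-length rule improves the bound $O(n^{1/3}\log(1/\varepsilon))$ for relative accuracies $\exp(-n^{2/3})\le\varepsilon\le1/20$. If the residual is measured in the $\ell_q$-norm, $1<q<\infty$, the sharp exponent is $(q-1)/(2q-1)$. An iteration solves nonlinear subproblems without inequality constraints, rather than one linear system, so these results bound iterations and not running time.

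**Keywords:** Das scaling matrix; multiplier estimate; affine scaling; monotone variational inequality; iteration complexity

**Mathematics Subject Classification:** 90C51, 90C05, 90C25, 90C33

## 1. Introduction

Single-level reformulations of bilevel programs, and lower-level problems written with slack variables, lead to problems of the form

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\quad v\le x\le w, \tag{1.1}$$

where $x\in\mathbb R^n$. El-Sobky and Ashry [7] treat (1.1) by a trust-region method with the scaling matrix of Das [4], which goes back to Coleman and Li [3]. Let $\ell(x,\lambda)=f(x)+\lambda^Th(x)$. For finite bounds, the scaling matrix $P$ is diagonal, with $P_{ii}^2=x_i-v_i$ if $(\nabla_x\ell)_i\ge0$ and $P_{ii}^2=w_i-x_i$ otherwise. For $v\le x\le w$, the first-order conditions become

$$P^2\nabla_x\ell=0,\qquad h(x)=0. \tag{1.2}$$

The multiplier decides which bound the scaling takes into account. Yet in [7, (2.28)] it is computed without reference to the bounds, from

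$$\min_\lambda\ \|\nabla_x\ell(x,\lambda)\|_2 . \tag{1.3}$$

We show that this can stall the method on a linear program in three variables (Proposition 4.1). This suggests a question: *what happens if the multiplier is fitted to the equation that the method is trying to solve?* That is, we replace (1.3) by

$$\min_\lambda\ \|P^2(x,\lambda)\nabla_x\ell(x,\lambda)\|_q, \tag{1.4}$$

where $P$ is allowed to change with $\lambda$. The main case is $q=2$. The optimality condition of (1.4) then says that $-P^4\nabla_x\ell$ is tangent to the constraints. So the multiplier supplies its own search direction, which we use in place of the Newton direction of [7].

We answer the question for affine $h$, finite bounds, a strictly feasible start and exact subproblem solutions. Each step covers at least a fixed fraction $\theta$ of the way to the boundary. For nonlinear objectives, the gradient is evaluated at the new point. Put $\omega=(q-1)/(2q-1)$, so that $\omega=1/3$ when $q=2$.

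- If $\nabla f$ is replaced by any continuous monotone map, the $q$th power of the residual (1.4) decreases by the factor $1-\theta n^{-\omega}$ at every iteration (Theorem 3.1).
- If $f$ is convex and differentiable, the objective gap is halved every $\lceil 2((q-1)n)^\omega/\theta\rceil$ iterations (Theorem 3.2).
- For fixed $q$ and $\theta$, the worst-case number of iterations needed to reduce the gap of a linear program by a factor $\varepsilon$ is $\Theta(n^\omega\log(1/\varepsilon))$, when $\exp(-n^{1-\omega})\le\varepsilon\le1/20$. The lower bound holds for every step-length rule (Theorem 4.1).

The upper bounds involve no centrality, nondegeneracy, Lipschitz constant or condition number.

Several lines of earlier work are related. Dikin's affine scaling method [6] converges for step fractions up to $2/3$ [20] and can fail for $0.999$ [12]. Polynomial variants are known [10, 14, 15]. They start from suitably central points, and the best of their bounds has the factor $\sqrt n$. The idea of choosing the multiplier so that a sign-dependent scaled direction is feasible appears in the methods of Gonzalez-Lima, Hager and Zhang [8, 9]. They use a different scaling, and their convergence rates are not bounds in terms of $n$ alone.

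The closest complexity result concerns Wallacher's minimum ratio method [22], which corresponds to $q=\infty$. McCormick and Shioura [13] showed that it solves linear programs in $O(n\log(1/\varepsilon))$ iterations. To our knowledge, this is the best published bound for a method that simply follows such one-sided scaled directions. We reduce the factor $n$ to $n^{1/3}$ for $q=2$. We also obtain $\sqrt{n\log n}$ with directions that are within a constant factor of Wallacher's optimal ratio (Corollary 4.2).

Our upper bounds use the principle that a short step must be paid for by a large change in an energy. It comes from the maximum flow algorithm of Christiano et al. [2]. Vladu [21] used it to obtain $\tilde O(n^{1/3})$ interior-point iterations for quadratic programs with symmetric M-matrices, where the matrix structure gives a sum of cubes the right sign. Here the one-sided scaling gives that sign for every monotone problem. A related exponent arises, through acceleration, for ball oracles in a fixed norm [1]. Our lower bound uses repeated constraints, as in [5]. Todd and Ye [18] proved an $\Omega(n^{1/3})$ lower bound for a different class of long-step methods.

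Problem (1.4) is convex and unconstrained. For $q=2$ it is piecewise quadratic, and it becomes one weighted least-squares problem once the signs are known. In general, however, it is not known to be easier than a linear program. We therefore claim no improvement in running time or in the number of linear systems. We also make no claim about the bilevel problem itself.

Below, iterates are written $x^k$, and

$$1<q<\infty,\qquad \beta=q-1,\qquad q'=q/\beta,\qquad \omega=1/(1+q').$$

Section 2 describes the algorithm and Section 3 proves the upper bounds. Section 4 treats linear programming, including the two worst-case examples. Section 5 concludes.

## 2. An interior-point method with a residual-minimizing multiplier

Let $h(x)=Ax-b$, and put

$$\Omega=\{x: Ax=b,\ v\le x\le w\},\qquad \Omega^\circ=\{x\in\Omega: v<x<w\}.$$

We allow a map $F$ in place of $\nabla f$, and seek a point of $\Omega$ at which the gap function

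$$G(x)=\max_{y\in\Omega}F(x)^T(x-y)$$

vanishes. If $F=\nabla f$ with $f$ convex, and $f_*$ is the optimal value, then $f(x)-f_*\le G(x)$.

### 2.1. The multiplier and the scaling matrix

For $x\in\Omega^\circ$ and $s\in\mathbb R^n$, define

$$\pi_i(x,s)=\begin{cases}x_i-v_i,&s_i\ge0,\\ w_i-x_i,&s_i<0,\end{cases}\qquad r_i(x,s)=\pi_i|s_i|,\qquad d_i(x,s)=-\operatorname{sgn}(s_i)\,\pi_i\,r_i^{\beta}. \tag{2.1}$$

When $s=\nabla_x\ell$, we have $\pi_i=P_{ii}^2$. The optimal value of (1.4) is therefore

$$R(x)=\min\{\|r(x,s)\|_q:\ s\in F(x)+\operatorname{range}A^T\}. \tag{2.2}$$

The function $s\mapsto\frac1q\|r(x,s)\|_q^q$ is continuously differentiable, strictly convex and coercive, with gradient $-d(x,s)$. Hence (2.2) has a unique minimizer $s(x)$. Among the admissible vectors $s$, it is characterized by

$$A\,d(x,s)=0. \tag{2.3}$$

For a displacement $\Delta$ from $x$, let

$$\xi_i(\Delta)=\max\Big\{\frac{-\Delta_i}{x_i-v_i},\ \frac{\Delta_i}{w_i-x_i}\Big\}.$$

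The point $x+\Delta$ lies strictly between the bounds exactly when $\|\xi(\Delta)\|_\infty<1$. With $r=r(x,s)$, the definitions give

$$\xi_i(d(x,s))=r_i^\beta,\qquad -s^Td(x,s)=\|r\|_q^q,\qquad -s^T\Delta\le\sum_i r_i\,\xi_i(\Delta). \tag{2.4}$$

For the last inequality, note that $-s_i\Delta_i=r_i\xi_i(\Delta)$ whenever $s_i\Delta_i<0$.

**Algorithm 2.1.** *(Linear objective, $F\equiv c$)*

**Step 0.** Choose $x^0\in\Omega^\circ$ and $\theta\in(0,1)$. Set $k=0$.

**Step 1.** Solve (2.2) and set $d^k=d(x^k,s(x^k))$. If $d^k=0$, stop.

**Step 2.** Choose $\theta_k\in[\theta,1)$ and set $x^{k+1}=x^k+\theta_kd^k/\|\xi(d^k)\|_\infty$.

**Step 3.** Increase $k$ by one and return to Step 1.

### 2.2. The step for a nonlinear map

For general $F$, we impose the same conditions with $F$ evaluated at the new point. Given $\alpha>0$, we solve

$$s=F(z)+A^T\lambda,\qquad z=x+\alpha\,d(x,s),\qquad Az=b. \tag{2.5}$$

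Let $\psi(\Delta)=\frac1{q'}\|\xi(\Delta)\|_{q'}^{q'}$. This function is continuously differentiable and strictly convex, and $\nabla\psi(\Delta)=-s$ if and only if $\Delta=d(x,s)$. Thus (2.5) is equivalent to

$$F(z)+\nabla\psi\big((z-x)/\alpha\big)\in\operatorname{range}A^T,\qquad Az=b. \tag{2.6}$$

For convex minimization, $z$ minimizes $f(z)+\alpha\psi((z-x)/\alpha)$ on $Az=b$. This is the Lagrangian form of a trust-region subproblem with a one-sided norm.

Denote the solution by $z(x,\alpha)$, and put

$$\gamma(x,\alpha)=\|\xi(z-x)\|_\infty=\alpha\|r(x,s)\|_\infty^\beta .$$

We call the step from $x$ to $z(x,\alpha)$ **long** if $\theta\le\gamma(x,\alpha)<1$. For constant $F$, condition (2.3) gives $s=s(x)$ for all $\alpha$. So Algorithm 2.1 takes long steps.

**Algorithm 2.2.** *(Monotone map)*

**Step 0.** Choose $x^0\in\Omega^\circ$, $\theta\in(0,1)$ and $\varepsilon>0$. Set $\bar\alpha=(n/\varepsilon)^\beta$ and $k=0$.

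**Step 1.** If $\gamma(x^k,\bar\alpha)<1$, return $z(x^k,\bar\alpha)$ and stop.

**Step 2.** Find $\alpha_k$ that gives a long step, and set $x^{k+1}=z(x^k,\alpha_k)$.

**Step 3.** Increase $k$ by one and return to Step 1.

## 3. Global convergence theory

### 3.1. General assumptions

**[A1]** The bounds $v<w$ are finite, and $x^0\in\Omega^\circ$.

**[A2]** The map $F:\mathbb R^n\to\mathbb R^n$ is continuous, and $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$.

**[A3]** Subproblems (2.2) and (2.5) are solved exactly.

These assumptions hold throughout this section.

### 3.2. Technical lemmas

The first lemma compares the residual with the gap.

**Lemma 3.1.** *Let $x\in\Omega^\circ$. Then $G(x)\le\|r(x,s)\|_1$ for every $s\in F(x)+\operatorname{range}A^T$, and*

$$R(x)\le G(x)\le n^{1/q'}R(x).$$

*Proof.* For $y\in\Omega$ we have $\xi_i(y-x)\le1$. By (2.4),

$$F(x)^T(x-y)=-s^T(y-x)\le\|r(x,s)\|_1.$$

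Taking $s=s(x)$ and applying Hölder's inequality gives the upper bound. If $R(x)>0$, the point $y=x+d(x,s(x))/R(x)^\beta$ lies in $\Omega$ by (2.3) and (2.4). It satisfies $F(x)^T(x-y)=R(x)$, which gives the lower bound. □

The next lemma is a one-sided version of the familiar fact that a proximal step does not increase the residual; compare [17].

**Lemma 3.2.** *For $x\in\Omega^\circ$ and $\alpha>0$, system (2.5) determines $z$ and $s$ uniquely, and*

$$\|r(x,s)\|_q\le R(x),\qquad \gamma(x,\alpha)\le\alpha R(x)^\beta. \tag{3.1}$$

*Moreover, $\gamma(x,\cdot)$ is continuous, and Step 2 of Algorithm 2.2 can always be carried out.*

*Proof.* The map in (2.6) is continuous and strictly monotone. Its inner product with $z-x$ is at least

$$F(x)^T(z-x)+\alpha q'\psi((z-x)/\alpha),$$

which grows superlinearly in $z-x$. A variational inequality for a continuous, strictly monotone, coercive map on a nonempty closed convex set has exactly one solution [11]. Applied to the set $\{z:Az=b\}$, this gives $z$. Then $s=-\nabla\psi((z-x)/\alpha)$.

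Put $\Delta=z-x$ and $\rho=\|r(x,s)\|_q$. Since $A\Delta=0$, monotonicity, (2.4) and Hölder's inequality give

$$\alpha\rho^q=-F(z)^T\Delta\le-F(x)^T\Delta=-s(x)^T\Delta\le R(x)\|\xi(\Delta)\|_{q'}=R(x)\,\alpha\rho^{\beta}.$$

This proves (3.1).

It follows that $z(x,\alpha)$ is locally bounded in $\alpha$. Limits of solutions of (2.6) are solutions, so uniqueness implies continuity. Finally, $\gamma(x,\alpha)\to0$ as $\alpha\to0$. If $\gamma(x,\bar\alpha)\ge1$, then $\gamma(x,\cdot)$ takes every value in $[\theta,1)$. □

The following lemma explains the role of the scaling. Every variable moves toward the bound that defines its own weight, so all the weights in the residual decrease together.

**Lemma 3.3.** *Let $(z,s)$ solve (2.5) with $\gamma(x,\alpha)<1$. Write $r=r(x,s)$ and $\xi_i=\alpha r_i^\beta$. Then $z\in\Omega^\circ$, $r_i(z,s)=(1-\xi_i)r_i$, and*

$$R(z)^q\le\|r\|_q^q-\sum_i\xi_i\,r_i^q. \tag{3.2}$$

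*Proof.* By (2.1), $\pi_i(z,s)=(1-\xi_i)\pi_i(x,s)$, and the distance to the opposite bound does not decrease. The vector $s$ is admissible in the definition of $R(z)$. Hence

$$R(z)^q\le\sum_i(1-\xi_i)^qr_i^q\le\sum_i(1-\xi_i)r_i^q.\qquad\square$$

For $q=2$, the search for a long step needs only logarithmically many trials.

**Lemma 3.4.** *Let $q=2$, $\bar R\ge R(x)$ and $\gamma(x,\bar\alpha)\ge1$. Bisection on $\ln\alpha$ over $\theta/\bar R\le\alpha\le\bar\alpha$ finds a long step after at most*

$$3+\log_2\Big(\frac{\sqrt n}{1-\theta}\ln\frac{n\bar R}{\theta\varepsilon}\Big)$$

*solutions of (2.5).*

*Proof.* Let $\eta(\Delta)\in\mathbb R^{2n}$ have the components $-\Delta_i/(x_i-v_i)$ and $\Delta_i/(w_i-x_i)$. It is linear in $\Delta$, and $\psi=\frac12\|\eta_+\|_2^2$.

Let $\eta,\eta'$ correspond to the steps with parameters $\alpha<\alpha'$. Put $\zeta=\eta_+$, $\zeta'=\eta'_+$ and $t=\alpha'/\alpha$. Monotonicity of $F$ and (2.6) give

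$$(t\zeta-\zeta')^T(\eta-\eta')\le0.$$

We have $\zeta^T\eta=\zeta^T\zeta$ and $\zeta^T\eta'\le\zeta^T\zeta'$, and likewise with the roles exchanged. Hence $(t\zeta-\zeta')^T(\zeta-\zeta')\le0$, and so $\|\zeta-\zeta'\|_2\le(t-1)\|\zeta\|_2$. Since $\zeta$ has at most $n$ nonzero entries,

$$\gamma(x,\alpha')\le\big(1+(t-1)\sqrt n\big)\gamma(x,\alpha).$$

An interval with $\gamma<\theta$ at its left end and $\gamma\ge1$ at its right end therefore has logarithmic length at least $(1-\theta)/(2\sqrt n)$. By (3.1), $\gamma(x,\theta/\bar R)\le\theta$. Either this first trial succeeds, or bisection maintains such an interval and halves its logarithmic length at each failure. The bound follows. □

### 3.3. Main convergence theorems

The first theorem covers all monotone problems.

**Theorem 3.1.** *Under A1–A3, every sequence of long steps satisfies*

$$R(x^{k+1})^q\le\big(1-\theta n^{-\omega}\big)R(x^k)^q. \tag{3.3}$$

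*Consequently,*

$$G(x^k)\le n\exp\!\big(-\theta k/(qn^\omega)\big)\,G(x^0).$$

*Algorithm 2.2 returns a point of $\Omega^\circ$ with $G<\varepsilon$, at the latest when $k>q\theta^{-1}n^\omega\ln(nR(x^0)/\varepsilon)$.*

*Proof.* Use the notation of Lemma 3.3. A long step has $\alpha\ge\theta/\|r\|_\infty^\beta\ge\theta/\|r\|_{2q-1}^\beta$. Therefore

$$\sum_i\xi_ir_i^q=\alpha\|r\|_{2q-1}^{2q-1}\ge\theta\|r\|_{2q-1}^q\ge\theta n^{-\omega}\|r\|_q^q,$$

where the last step is Hölder's inequality with $1-q/(2q-1)=\omega$. Now (3.2) and (3.1) give (3.3). Lemma 3.1 gives the bound on $G$.

By (3.1), the test in Step 1 succeeds once $R(x^k)<\varepsilon/n$. Whenever it succeeds, $\bar\alpha r_i^\beta<1$, and so $r_i<\varepsilon/n$ for all $i$. Lemmas 3.1 and 3.3 then give $G(z)<\varepsilon$. □

Since $R(x^k)$ does not increase, the value $\bar R=\|r(x^0,F(x^0))\|_2$ can be used in Lemma 3.4 at every iteration.

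For minimization problems, the factor $n$ in the bound on the gap can be removed.

**Theorem 3.2.** *Assume A1 and A3, and let $F=\nabla f$ with $f$ convex and differentiable on $\mathbb R^n$. Put $\phi_k=f(x^k)-f_*$. Along every sequence of long steps, $\phi_k$ decreases, and*

$$\phi_{k+J}\le\tfrac12\phi_k\qquad\text{for } J=\big\lceil 2(\beta n)^\omega/\theta\big\rceil .$$

*For $q=2$, this is $J=\lceil2n^{1/3}/\theta\rceil$.*

*Proof.* Consider a long step from $x$ to $z$. Put $D=f(x)-f(z)$ and $\rho=\|r\|_q>0$. Convexity and (2.4) give

$$D\ge-F(z)^T(z-x)=\alpha\rho^q>0.$$

Combining this with $\alpha\|r\|_\infty^\beta\ge\theta$ yields $\|r\|_\infty^q\ge(\theta\rho^q/D)^{q'}$. Keep only the largest term of the sum in (3.2), and use $qq'-q=q'$. Then

$$R(z)^q\le\rho^q-\theta\|r\|_\infty^q\le\rho^q\big(1-\theta^{1+q'}(\rho/D)^{q'}\big).$$

Suppose $R(z)>0$. Raise this inequality to the power $-1/\beta$, and use $(1-t)^{-1/\beta}\ge1+t/\beta$ and $\rho\le R(x)$. We obtain

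$$R(z)^{-q'}\ge R(x)^{-q'}+\beta^{-1}\theta^{1+q'}D^{-q'}. \tag{3.4}$$

We may assume $\phi_{k+J}>0$, so that all residuals involved are positive by Lemma 3.1. Add (3.4) over the $J$ steps. Their decreases $D$ sum to at most $\phi_k$, so Jensen's inequality gives $\sum D^{-q'}\ge J^{1+q'}\phi_k^{-q'}$. By Lemma 3.1,

$$n\,\phi_{k+J}^{-q'}\ge R(x^{k+J})^{-q'}\ge\beta^{-1}(\theta J)^{1+q'}\phi_k^{-q'}\ge2^{1+q'}n\,\phi_k^{-q'}.$$

Hence $\phi_{k+J}\le\phi_k/2$. □

## 4. Application

We now take $f(x)=c^Tx$, under A1 and A3. We first draw two consequences of Theorem 3.2. We then analyze one problem on which the multiplier (1.3) fails, and one that attains our upper bound.

### 4.1. Linear programming

Unlike Dikin's method, Algorithm 2.1 converges for step fractions arbitrarily close to one.

**Corollary 4.1.** *Algorithm 2.1 either stops at an optimal point or converges to an optimal point $x^*$. In the second case, $\|x^k-x^*\|_2\le C\phi_k$, where $C$ depends only on $A$ and $c$.*

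*Proof.* If $d^k=0$, then $R(x^k)=0$ and $x^k$ is optimal.

Otherwise, recall that every vector in $\ker A$ is a sum of circuits, that is, vectors of $\ker A$ with minimal support, whose nonzero entries agree with it in sign [16]. Decompose $d^k$ in this way, and let $s=s(x^k)$. Since $s_id_i^k<0$ on the support of $d^k$, each of these circuits $g$ satisfies $c^Tg=s^Tg<0$.

There are finitely many circuits up to scaling, so $\|g\|_2\le-Cc^Tg$ with $C=C(A,c)$. Summing over the circuits gives

$$\|x^{k+1}-x^k\|_2\le C(\phi_k-\phi_{k+1}).$$

(Tseng and Luo [19] proved such an inequality for Dikin's method.) Since $\phi_k\to0$ by Theorem 3.2, the result follows. □

Wallacher's method maximizes the ratio $-c^T\Delta/\|\xi(\Delta)\|_1$ over $\Delta\in\ker A$. Its factor $n$ cannot be improved. Indeed, start at the center of a cube, with distinct costs in $(1,2)$. Each full step moves one coordinate, so halving the gap takes at least $n/4$ steps. A suitably chosen approximate maximizer does much better.

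**Corollary 4.2.** *Let $n\ge3$ and $q=1+\ln n$. Every direction of Algorithm 2.1 attains at least one third of the maximal ratio. The gap is halved every $\lceil2\sqrt{n\ln n}/\theta\rceil$ iterations.*

*Proof.* We have $\|\xi\|_{q'}\le\|\xi\|_1\le n^{1/q}\|\xi\|_{q'}\le3\|\xi\|_{q'}$. By (2.4), every $\Delta\in\ker A$ satisfies $-c^T\Delta\le R(x^k)\|\xi(\Delta)\|_{q'}$, with equality for $d^k$. This proves the first claim. The second follows from Theorem 3.2, since $\omega<1/2$. □

### 4.2. A problem on which the unscaled multiplier fails

**Problem 1:**

$$\min\ -x_1-2x_2+3x_3\quad\text{s.t.}\quad x_1+x_2+x_3=1,\quad 0\le x_i\le14.$$

On the feasible set, $f-f_*=x_1+5x_3$.

**Proposition 4.1.** *Apply the trust-region algorithm of [7] to Problem 1, with the exact Hessian, the multiplier (1.3) at every iterate, and an orthonormal null-space basis $Z$. Let the tangential subproblem be solved exactly or by truncated conjugate gradients. From any strictly feasible start with $x_3^0>x_1^0$, and for any damping that preserves feasibility,*

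$$f(x^k)-f_*\ge5(x_3^0-x_1^0),\qquad \|Z^TP\nabla_x\ell\|_2^2\ge13/2\qquad\text{for all }k.$$

*Proof.* The entries of $c=(-1,-2,3)^T$ sum to zero, so (1.3) gives $\lambda=0$. Hence $\nabla_x\ell=c$ and $P^2=\operatorname{diag}(14-x_1,14-x_2,x_3)$. The second claim follows from

$$\|Z^TPc\|_2^2=\min_\mu\|P(c+\mu\mathbf 1)\|_2^2\ge13\min_\mu\big((\mu-1)^2+(\mu-2)^2\big)=13/2.$$

The normal step is zero, and the model Hessian of [7] is $\operatorname{diag}(1,2,3)$. The exact trust-region step, the Newton step and the Cauchy step all have the form

$$\Delta=-W(c+\mu\mathbf 1),\qquad \mathbf 1^T\Delta=0,$$

with $W$ diagonal. Here $W_i=P_{ii}^2/(|c_i|+\nu)$ for some $\nu\ge0$, or $W$ is a positive multiple of $P^2$. In all cases $W_3\le\min\{W_1,W_2\}/13$. Eliminating $\mu$ gives

$$(W_1+W_2+W_3)(\Delta_3-\Delta_1)=W_1W_2-8W_1W_3-5W_2W_3\ge0.$$

The null space has dimension two, so a truncated conjugate gradient step is a nonnegative combination of the Cauchy and Newton steps. Thus $x_3-x_1$ never decreases. In particular $x_3$ stays positive and $P$ stays nonsingular. The first claim follows. □

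Problem 1 satisfies assumptions $GS_1$–$GS_5$ of [7]. The limit asserted in [7, Theorem 3.2] therefore does not follow from those assumptions. By contrast, Algorithm 2.1 solves Problem 1 from every strictly feasible start.

### 4.3. A family that attains the upper bound

Put

$$\kappa=8^{-q}\min\{1,\beta\},\qquad K=\big\lfloor(\kappa^{q'}n/3)^\omega\big\rfloor,$$

and let $n$ be large enough that $K\ge16$. Define

$$\delta=1/K,\qquad M=\lfloor n/3\rfloor,\qquad N=n-2M,\qquad a_j=(1-\delta)^j.$$

Then

$$N\ge n/3\ge\kappa^{-q'}K^{1+q'}\ge8K^2. \tag{4.1}$$

**Problem 2:**

$$\begin{aligned}\min\ &\sum_{j=1}^M a_je_j\\ \text{s.t. }\ &u_1=\dots=u_N,\\ &e_j-y_j=u_1-a_j\quad(1\le j\le M),\\ &0\le u_i,\ e_j,\ y_j\le2.\end{aligned}$$

We write $u$ for the common value of the $u_i$. The optimal value is $0$, attained at $u=0$, $e=0$, $y=a$. The starting point is $u=1$, $y_j=\delta$, $e_j=1-a_j+\delta$.

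The idea is that $u$ must pass the breakpoints $a_j$ one after another, and each breakpoint ahead of it limits the step.

**Theorem 4.1.** *On Problem 2, let $x^{k+1}=x^k+\alpha_kd(x^k,s(x^k))$, with any $\alpha_k>0$ that keep the iterates in $\Omega^\circ$. Then*

$$f(x^k)-f_*\ge\tfrac1{10}\exp(-11k/K)\,\big(f(x^0)-f_*\big)\qquad(0\le k\le n/20).$$

*Proof.* **The direction.** The vector $s(x)$ has a component $\sigma_j$ at $y_j$ and $a_j-\sigma_j$ at $e_j$. Its components at the $u_i$ sum to $\sum_j\sigma_j$. By (2.3), the direction has the same component $-V$ at every $u_i$. Hence the components of $s(x)$ at the $u_i$ all equal $\bar\sigma=\sum_j\sigma_j/N$.

Let $-U_j$ and $Y_j$ be the components of the direction at $e_j$ and $y_j$. Then (2.3) also gives $V=U_j+Y_j$.

If $V\le0$, then some $\sigma_j\le0$. For this index $U_j>0$ and $Y_j\ge0$, a contradiction. So $V>0$. If $\sigma_j\ge a_j$, then $U_j\le0$ and $Y_j<0$, which is again impossible. Therefore

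$$\sigma_j<a_j,\qquad V=u^q\bar\sigma^\beta,\qquad U_j=e_j^q(a_j-\sigma_j)^\beta .$$

Put $T_j=e_j^qa_j^\beta$. There are two cases:

$$\begin{aligned}\sigma_j>0:&\quad V<U_j=V+y_j^q\sigma_j^\beta<T_j,\\ \sigma_j\le0:&\quad T_j\le U_j\le V.\end{aligned} \tag{4.2}$$

In both cases $U_j\ge\min\{V,T_j\}>0$. In particular, $u$ and all the $e_j$ decrease.

**The invariant.** We show that

$$\min\{e_j,y_j\}\le B_j:=\delta u^2/a_j\qquad\text{for all }j. \tag{4.3}$$

This holds at the start. Assume that it holds at the current point and that $a_M\le u/4$. We bound $V$, then bound the step, and then verify (4.3) at the next point.

*(a) The speed of $u$.* We claim that

$$V\le\kappa\delta^qu^{2q-1}. \tag{4.4}$$

Suppose not, and consider an index with $\sigma_j>0$. If $a_j\ge u$, then $e_j\le y_j$, so (4.2) and (4.3) give

$$\kappa\delta^qu^{2q-1}<V<T_j\le\delta^qu^{2q}/a_j.$$

Thus $a_j<u/\kappa$, and this is also true if $a_j<u$. Summing a geometric series, we get

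$$N\bar\sigma\le\sum_{a_j<u/\kappa}a_j\le Ku/\kappa.$$

By (4.1), $\bar\sigma^\beta\le\kappa\delta^qu^\beta$. This gives (4.4), a contradiction.

Since $\kappa\le8^{-q}$, inequality (4.4) implies

$$2V/u\le(\delta u^2/8)^\beta. \tag{4.5}$$

*(b) The step length.* Choose $j$ with $(1-\delta)^2u<a_j\le(1-\delta)u$. Then $a_j\ge u/2$ and $e_j\ge u-a_j\ge\delta u$. Hence $T_j\ge2^{-\beta}\delta^qu^{2q-1}\ge V$, and so $U_j\ge V$.

By (4.3), $y_j\le2\delta u$, and therefore $e_j=u-a_j+y_j\le4\delta u$. The step keeps $e_j$ positive, so

$$\tau:=\alpha V/u\le\alpha U_j/u<4\delta\le1/4. \tag{4.6}$$

The new value of $u$ is $(1-\tau)u$. For every index $j$, the new value of $B_j$ is at least $(1-2\tau)B_j\ge B_j/2$.

*(c) Preservation of (4.3).* Fix any $j$. If $e_j\le B_j/2$, there is nothing to prove, because $e_j$ decreases. Assume $e_j>B_j/2$.

First let $a_j\ge u$. Then $e_j\le B_j\le\delta u$ and $a_je_j>\delta u^2/2$. By (4.5),

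$$U_j/e_j\ge\min\{V/e_j,\ (a_je_j)^\beta\}\ge2V/u.$$

So the new value of $e_j$ is at most $(1-2\tau)B_j$, as required.

Now let $a_j<u$, so that $y_j<e_j$ and $y_j\le B_j$. We have $T_j>2^{-q}\delta^qu^{2q-1}$, so (4.4) gives

$$V<4^{-q}\min\{1,\beta\}\,T_j.$$

By (4.2), $\sigma_j>0$, and hence $y_j$ decreases. If $\sigma_j\le a_j/4$, then

$$V=e_j^q(a_j-\sigma_j)^\beta-y_j^q\sigma_j^\beta\ge4^{-\beta}(3^\beta-1)T_j\ge4^{-\beta}\beta T_j,$$

a contradiction. Thus $\sigma_j>a_j/4$.

If $y_j\le B_j/2$, we are done. Otherwise, by (4.5),

$$-Y_j/y_j=(y_j\sigma_j)^\beta\ge(\delta u^2/8)^\beta\ge2V/u,$$

and the new value of $y_j$ is at most $(1-2\tau)B_j$. This proves (4.3) at the next point.

**The count.** For $k\le n/20$, inequality (4.1) gives $M\ge n/3-1\ge5k+2K$. Also $1-4\delta\ge(1-\delta)^5$ and $(1-\delta)^{2K}\le1/4$. So $u\ge(1-4\delta)^k$ implies $a_M\le u/4$. By induction using (4.6), both inequalities hold at every iteration $k\le n/20$.

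Let $j_0$ be the first index with $a_{j_0}\le u/2$. Then $a_{j_0}\ge15u/32$, and $e_j\ge u/2$ for $j\ge j_0$. Hence

$$f(x^k)\ge\frac u2\sum_{j=j_0}^Ma_j=\frac u2\cdot\frac{a_{j_0}-a_{M+1}}{\delta}\ge\frac{7}{64}Ku^2\ge\frac K{10}\exp(-11k/K).$$

Finally, $f(x^0)\le(1+\delta)\sum_ja_j\le K$ and $f_*=0$. □

Reducing the gap of Problem 2 by a factor $\varepsilon$ therefore takes at least

$$\min\Big\{\frac n{20},\ \frac K{11}\ln\frac1{10\varepsilon}\Big\}$$

iterations. For fixed $q$ we have $K=\Theta(n^\omega)$. So for fixed $\theta$ and $\exp(-n^{1-\omega})\le\varepsilon\le1/20$, this matches Theorem 3.2 up to a constant factor.

## 5. Concluding remarks

The multiplier that enters the Das scaling matrix governs the global behavior of the method. For linear equality constraints, finite bounds and exact subproblem solutions, we have shown the following.

- The unscaled least-squares multiplier can stall the trust-region algorithm of [7] on an open set of feasible starting points.
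- The multiplier that minimizes the scaled residual yields a long-step method that converges linearly on every continuous monotone problem, from every strictly feasible point.
- On linear programs, the exponent of $n$ is exactly $1/3$ for the Euclidean residual and $(q-1)/(2q-1)$ for the $\ell_q$ residual. It stays below $1/2$ for every finite $q$, although it equals $1$ for Wallacher's method.

Nonlinear equality constraints and nonconvex objectives are not covered. It also remains open whether the successive multiplier problems can be solved with few linear systems on average. For $q=2$, an average of $o(n^{1/6})$ systems per iteration would improve on the classical $\sqrt n$ bound for linear programming.
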